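\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{How Much of an Equal Split Can a Diffusion Auction Promise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers one item on a social network and relies on the buyers to invite each other. The fair diffusion mechanism (FDM) splits part of the surplus among the buyers on the paths to the winner. We observe that a buyer can enlarge her part by withholding an invitation, so FDM as defined is not incentive compatible in dominant strategies. We then determine which shares can be promised. Suppose that each of the $m$ buyers between two consecutive cut-points is promised $f(m)$ times her stake. Here $f$ is nonincreasing, and the stake is the amount that FDM divides by $m+1$, which we extend to directed networks. Individually rational and incentive compatible mechanisms can keep this promise in markets of all sizes, with at least the revenue of the information diffusion mechanism, if and only if $\sup_{m\ge2}(m+1)f(m)\le1$ on undirected networks, $\sum_{m\ge2}f(m)\le1$ on acyclic networks, and $f(2)+2\sum_{m\ge2}f(m)\le1$ on general directed networks. Thus FDM's rewards can be rescued in full when ties are mutual, while with $n$ buyers the best fraction of an equal split is asymptotically $1/\ln n$ and $1/(2\ln n)$ in the other two cases. One construction attains all three bounds, the first two in polynomial time.
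\end{abstract}

\section{Introduction}
A seller who knows only a few buyers can reach more if these buyers pass the news on. Since nobody wants to invite a competitor, invitations have to be paid for. The information diffusion mechanism (IDM) of Li \textit{et al.}~\cite{idm} pays the cut-points between the seller and the winner. Zhang, Zhao and Zhang~\cite{fdm} argued that the other buyers on the paths to the winner deserve a reward as well. Their fair diffusion mechanism (FDM) collects a price gap between consecutive cut-points. If $m$ buyers lie between them, each receives a $1/(m+1)$ share of her stake, a version of the gap that ignores her own bid.

The number $m$, however, depends on the invitations. A buyer who brings in a friend may have to share with that friend. This raises the question we study: how large a share, as a function of $m$, can a truthful auction promise to all these buyers?

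We first show by a six-buyer example that FDM can be manipulated in this way. We then propose the envelope diffusion mechanism (EDM), which pays each buyer the largest reward she could have been promised by changing her bid or inviting fewer neighbours. Its truthfulness is easy to see. Its cost is the difficulty, because many buyers may each be able to make the group look small. We bound the number of such buyers exactly, and we show that no mechanism, even a randomized one, can afford a promise that EDM cannot.

The answer depends on the kind of network. Let there be $n\ge5$ buyers, let $H_k$ be the $k$-th harmonic number, and require at least IDM's revenue. With stakes as in Definition~\ref{def:stake}, the largest multiple of the share $1/(m+1)$ that can be promised is
\begin{equation}\label{eq:alpha}
\underbrace{\ 1\ }_{\text{undirected}},\qquad
\underbrace{\frac{1}{H_{n-2}-3/2}}_{\text{acyclic}},\qquad
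\underbrace{\frac{1}{H_{\lfloor (n+1)/2\rfloor}+H_{\lceil (n+1)/2\rceil}-8/3}}_{\text{directed}}.
\end{equation}
For $100$ buyers these values are $1$, about $0.27$ and about $0.16$. They are special cases of a characterization of all feasible nonincreasing share functions. The characterization also covers the buyers between the seller and the first cut-point. FDM pays them nothing, so it rewards no inviter at all in a network without cut-points. We find the exact worst-case fraction of IDM's revenue that it costs to include them.

Several later mechanisms also reward buyers who are not cut-points. Liu \textit{et al.}~\cite{sra} resell the item along a random path. Zhang \textit{et al.}~\cite{nrm} and Gu \textit{et al.}~\cite{frame} redistribute the revenue over the network. Gu \textit{et al.}~\cite{pda} guarantee each buyer a fraction of her Shapley contribution in expectation. These works do not determine which shares can be guaranteed to all buyers on the paths to the winner, and we know of no earlier bound of this kind. FDM is still listed as incentive compatible in a recent comparison~\cite{pdm}.

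We borrow several ingredients. Our allocation and base payments are those of FDM without its rewards, which amounts to a critical diffusion mechanism of Li \textit{et al.}~\cite{cdm}. The stakes descend from Cavallo's redistribution rule~\cite{cavallo}, and worst-case optimal redistribution without a network is due to Guo and Conitzer~\cite{gc} and Moulin~\cite{moulin}. Li, Hao and Zhao~\cite{ic} showed that truthful payments must be bid-independent and monotone in the invitations, and our envelope is the least bonus of this kind that covers the promise. On undirected networks it checks neighbours' reports against each other, an idea also used in network targeting~\cite{target}.

Section~\ref{sec:pre} gives the model. Section~\ref{sec:edm} defines the promise and the mechanism, and compares it with FDM. Section~\ref{sec:prop} proves its properties and its optimality, and Section~\ref{sec:con} concludes.

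\section{Preliminaries}\label{sec:pre}
A seller $s$ has one item, and $N$ is a set of $n\ge5$ potential buyers. The seller knows a nonempty set $r_s\subseteq N$. Buyer $i$ has a private type $\theta_i=(v_i,r_i)$, where $v_i\ge0$ is her valuation and $r_i\subseteq N\setminus\{i\}$ is the set of buyers she can invite. Her action $a_i=(v_i',r_i')$ consists of a bid $v_i'\ge0$ and a set of invitations $r_i'\subseteq r_i$.

Given an action profile $a$, draw arcs from $s$ to $r_s$ and from each $i$ to $r_i'$. The buyers reachable from $s$ are the \emph{participants}, and the \emph{graph of $a$} consists of $s$, the participants and their arcs. The profile is \emph{undirected} if $j\in r_i'\Leftrightarrow i\in r_j'$ for all participants $i,j$. It is \emph{acyclic} if its graph has no directed cycle. Throughout, $\cG$ is one of three classes: the undirected profiles, the acyclic profiles, or all (directed) profiles. We identify a type profile with its truthful action profile.

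\begin{definition}
A \textbf{diffusion mechanism} maps the participants' actions to allocations $\pi_i(a)\in\{0,1\}$ with $\sum_i\pi_i(a)\le1$ and to payments $p_i(a)\in\mathbb R$. Both are zero for non-participants. Buyer $i$'s utility is $u_i(\theta_i,a)=\pi_i(a)v_i-p_i(a)$, and the revenue is $\sum_ip_i(a)$.
\end{definition}

\begin{definition}
A mechanism is \textbf{individually rational} (IR) if $u_i(\theta_i,a)\ge0$ whenever $v_i'=v_i$. It is \textbf{incentive compatible} (IC) if $u_i(\theta_i,(\theta_i,a_{-i}))\ge u_i(\theta_i,a)$ for all $i$, all $\theta$ and all profiles $a$ available under $\theta$.
\end{definition}

A property holds \emph{on $\cG$} if it holds whenever the true profile $\theta$ belongs to $\cG$. For randomized mechanisms, utilities and revenue are taken in expectation.

\section{Envelope Diffusion Mechanism}\label{sec:edm}
We first describe the structure between the seller and the highest bidder. Ties between bids are broken by a fixed order, and $h$ denotes the top participant. For $D\subseteq N$, let $N_{-D}$ be the set of buyers reachable from $s$ by a path avoiding $D$. Let $W(D)$ be the highest bid in $N_{-D}$, or $0$ if this set is empty. We omit braces around a single buyer.

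A vertex $x$ \emph{dominates} $u$ if every $s$--$u$ path contains $x$, endpoints included. The dominators of a vertex are totally ordered by domination, and they occur in this order on every simple path from $s$ to it.

\begin{definition}
Let $s=c_0,c_1,c_2,\dots,h$ be the dominators of $h$. The $j$-th \textbf{segment} is the triple $(x,M,y)$, where $x=c_{j-1}$ is its \textbf{entry}, $y=c_j$, and $M$ is the set of interior vertices of simple $x$--$y$ paths.
\end{definition}

In the terminology of~\cite{fdm}, the buyers $c_j$ are the strong critical ancestors of $h$, and the members of the sets $M$ are its weak critical ancestors.\footnote{That paper describes these buyers both by minimal cut sets and by simple paths. We use simple paths. It also describes $N_{-D}$ both as what remains without the participation of $D$ and by a formula equal to $\bigcap_{i\in D}N_{-i}$. We use the former.} IDM's revenue is $W(c_1)$~\cite{idm}.

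Suppose that $x$ dominates a buyer $u\ne x$. Let $F(x,u)$ be the set of out-neighbours of $x$ from which $u$ can be reached without passing $x$, possibly including $u$ itself. Let $L(x,u)$ be the set of buyers who remain reachable when $x$ withdraws her invitations to $F(x,u)$. Let $\ell(x,u)$ be the highest bid in $L(x,u)$, or $0$ if this set is empty.

\begin{lemma}\label{lem:basic}
Let $(x,M,y)$ be a segment.
\begin{enumerate}[(a)]
\item Each member of $M$ is dominated by $x$, is not dominated by $y$, and does not dominate $h$. On a simple $s$--$h$ path, all vertices after $y$ are dominated by $y$.
\item $F(x,h)\subseteq M\cup\{y\}$ and $L(x,h)=N_{-(M\cup\{y\})}$.
\item For $i\in M$ we have $F(x,i)\subseteq F(x,h)$ and $\ell(x,i)\ge\ell(x,h)$, with equality in undirected profiles.
\item Let any vertex $x'$ dominate a buyer $i\ne x'$. This fact, the set $F(x',i)$ and the value $\ell(x',i)$ do not depend on $i$'s action. If $i$ dominates $u$, then $F(x',i)=F(x',u)$, and hence $\ell(x',i)=\ell(x',u)$.
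\end{enumerate}
\end{lemma}

\begin{proof}
(a) A member of $M$ reaches $y$ without passing $x$, so it is dominated by $x$. It is reachable from $x$, and hence from $s$, without passing $y$. It is not a dominator of $h$, since each of those dominates $x$ or is dominated by $y$. A vertex after $y$ on a simple $s$--$h$ path reaches $h$ without $y$, so it is dominated by $y$.

(b) A path from $u\in F(x,h)$ to $h$ that avoids $x$ must contain $y$. Hence $u\in M\cup\{y\}$, and therefore $N_{-(M\cup\{y\})}\subseteq L(x,h)$. Conversely, let a simple path from $s$ first meet $M\cup\{y\}$ at $u$. It has passed $x$. Its part from $x$ to $u$ extends inside $M\cup\{y\}$ to a simple $x$--$y$ path, so this part has no interior vertex. The path thus uses the arc $(x,u)$, and $u\in F(x,h)$.

(c) Buyer $i$ reaches $h$ without passing $x$. In an undirected profile this path can be reversed.

(d) A simple path to $i$ uses no arc out of $i$, and $i\notin L(x',i)$. This gives the independence. If $i$ dominates $u$, then every $x'$--$u$ path contains $i$, and $i$ reaches $u$ without passing $x'$.
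\end{proof}

A buyer $c_j\ne h$ \emph{keeps the item} if $v'_{c_j}=\ell(c_j,h)$. Otherwise $v'_{c_j}<\ell(c_j,h)$, because $c_j\in L(c_j,h)$. Let $c_w$ be the first buyer who keeps the item, or $h$ if there is none. By Lemma~\ref{lem:basic}(b), this is FDM's winner. The first $w$ segments are called \emph{active}.

\begin{definition}\label{def:stake}
The \textbf{gap} of a segment $(x,M,y)$ and the \textbf{stake} of a buyer $i\in M$ are
\[
\Delta=W(y)-\ell(x,h)\ge0,\qquad \delta_i=\max\{0,\;W(\{i,y\})-\ell(x,i)\}.
\]
\end{definition}

In each active segment other than the first, FDM pays $i\in M$ the reward
\[
\frac{W(\{i,y\})-\ell(x,h)}{|M|+1}.
\]
It pays $y$ the same reward as the member of $M$ whose dominated buyers include the highest bid. On undirected profiles, for which FDM was designed, the numerator equals $\delta_i$ by Lemma~\ref{lem:basic}(c). On other profiles our stake credits $i$ only with value that arrives through those invitations of $x$ which lead to $i$, and it can be smaller than the numerator. Our impossibility results therefore apply to either quantity, while the matching mechanisms are for $\delta_i$.

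\begin{definition}
Let $f_0$ and $f$ be nonnegative, nonincreasing functions on the positive integers. If $i\in M$ for an active segment $(x,M,y)$ of $a$, her \textbf{promise} $\rho_i(a)$ is $f_0(|M|)\delta_i$ when $x=s$ and $f(|M|)\delta_i$ when $x\neq s$. All other promises are zero. A mechanism is \textbf{$(f_0,f)$-fair on $\cG$} if $u_i(\theta_i,\theta)\ge\rho_i(\theta)$ for all $i$ and all $\theta\in\cG$.
\end{definition}

Fairness constrains utilities only, so a fair mechanism may allocate the item in any way. FDM's promise is $f_0=0$ and $f(m)=1/(m+1)$.

\begin{framed}
\noindent\textbf{Envelope Diffusion Mechanism (EDM)} with parameters $\cG,f_0,f$

\begin{enumerate}
\item \textbf{Allocation.} Give the item to $c_w$.
\item \textbf{Base payments.} Set $\bar p_{c_j}=W(c_j)-\ell(c_j,h)$ for $1\le j<w$, set $\bar p_{c_w}=W(c_w)$, and set $\bar p_i=0$ for everyone else.
\item \textbf{Bonuses.} For each participant $i$, let
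\[
B_i=\max\bigl\{\rho_i(a^i):\ a^i=((\beta,r),a_{-i})\in\cG,\ \beta\ge0,\ r\subseteq r_i'\bigr\},
\]
with $B_i=0$ if there is no such profile.
\item \textbf{Payments.} Charge $p_i=\bar p_i-B_i$.
\end{enumerate}
\end{framed}

The base payments describe a chain of resales, which leaves the gaps with the seller. The bonus gives a buyer in advance whatever promise she could obtain by a deviation. The maximum exists because her stake does not depend on her bid, so only finitely many values occur.

Few deviations need to be examined. A positive promise survives lowering $i$'s bid to zero. For the undirected class, $r\cap N_{-i}$ must consist of the members of $N_{-i}$ who list $i$. The other invitees lie on branches attached only at $i$ and can be dropped, so one candidate remains. For the other classes a single invitation suffices. Indeed, by Menger's theorem a segment contains the arc $(x,y)$ or two internally disjoint $x$--$y$ paths. Keep $i$'s outgoing arc on these paths if she has one, and otherwise keep her arc on any simple $x$--$y$ path through her. The segment stays active with the same ends and the same stake, and $M$ can only shrink. The set $M$ is found from the blocks of an undirected graph, or by reachability in an acyclic one, so EDM runs in polynomial time on these two classes. We claim no such bound for general directed graphs, where deciding whether a vertex lies on a simple $x$--$y$ path is NP-complete~\cite{fhw}.

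\subsection{Comparison between EDM and FDM}
Let $r_s=\{b,x\}$, and let the buyers have the mutual ties
\[
xz,\quad xh,\quad zh,\quad zi,\quad ih,\quad ij,\quad jh.
\]
The valuations of $x,b,i,j,z,h$ are $0,1,2,3,13,14$. Under truthful reports $h$ wins, and the second segment is $(x,\{z,i,j\},h)$. Buyer $i$ has stake $13-1=12$, so FDM pays her $12/4=3$. If she does not invite $j$, then $j$ can be reached only through $h$. The segment becomes $(x,\{z,i\},h)$, and FDM pays her $12/3=4$.

Treating every invitation as an undirected edge does not help, since the same gain appears when $j$ lists only $h$. The incentive proof in~\cite{fdm} allows a buyer to withhold invitations only from buyers she dominates, but the definition of IC has no such restriction.

Table~\ref{tab:comp} shows how EDM treats these cases, with the undirected class and FDM's promise. If $j$ lists $i$, then omitting $j$ leaves $i$ unable to produce an undirected profile, and she loses her bonus. If $j$ does not list $i$, then $i$ receives the larger reward without deviating.

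\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
$j$ lists & action of $i$ & FDM & EDM\\
\midrule
$i$ and $h$ & truthful & 3 & 3\\
$i$ and $h$ & omits $j$ & \textbf{4} & 0\\
only $h$ & truthful & 3 & 4\\
only $h$ & omits $j$ & \textbf{4} & 4\\
\bottomrule
\end{tabular}
\caption{Utility of buyer $i$. Profitable deviations are in bold.}
\label{tab:comp}
\end{table}

\section{Properties of EDM}\label{sec:prop}
We prove IR and IC first, then bound the revenue, and finally show that no mechanism does better.

\begin{thm}\label{thm:ir}
EDM is individually rational.
\end{thm}

\begin{proof}
Fix a participant $i$ and the other actions, and ignore the nonnegative bonus. Buyer $i$ can win or have a nonzero base payment only if she dominates $h$. In that case $\ell(x,h)=\ell(x,i)$ for every buyer $x\ne i$ who dominates her, and this value does not depend on her action (Lemma~\ref{lem:basic}(d)). So if some such $x$ bids $\ell(x,i)$, then $i$ gets zero whatever she does.

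Assume that there is no such $x$. For an invitation set $r$, let $h_r$ be the top participant other than $i$. If $h_r$ exists and is dominated by $i$, let $\tau(r)$ be the highest bid in $L(i,h_r)\setminus\{i\}$, or $0$ if there is none. Otherwise let $\tau(r)=W(i)$. Since $N_{-i}\subseteq L(i,h_r)$ in the first case, we always have $\tau(r)\ge W(i)$.

By the definition of the mechanism, $i$ wins if she bids above $\tau(r)$ and loses if she bids below it. She pays $W(i)$ when she wins and receives $\tau(r)-W(i)$ when she loses. Hence the truthful bid is optimal for the given $r$, and it yields
\begin{equation}\label{eq:base}
\max\{v_i,\tau(r)\}-W(i)\ge0.\qedhere
\end{equation}
\end{proof}

\begin{thm}\label{thm:ic}
EDM is incentive compatible and $(f_0,f)$-fair on $\cG$.
\end{thm}

\begin{proof}
The bonus $B_i$ does not depend on $i$'s bid and is nondecreasing in her invitation set. By the previous proof, it remains to show that $\tau(r')\le\tau(r)$ for $r'\subseteq r$. This is clear if $h_{r'}$ does not exist or is not dominated by $i$, so assume otherwise. If $h_{r'}=h_r$, the invitations left after withdrawing $F(i,h_r)$ from $r'$ are among those left from $r$, and the inequality follows. If $h_{r'}\ne h_r$, then $h_r$ does not participate under $r'$. Thus $i$ dominates $h_r$ under $r$, and $r'$ is disjoint from $F(i,h_r)$. All participants under $r'$ then belong to $L(i,h_r)$, and the inequality follows again.

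For fairness, if $\theta\in\cG$ then $\theta$ itself is a candidate in Step~3. So $B_i\ge\rho_i(\theta)$, and the rest of the utility is nonnegative.
\end{proof}

We now turn to the cost of the bonuses. For an integer $\nu\ge3$, define
\[
K_\nu(f)=
\begin{cases}
\displaystyle\max_{2\le m\le\nu-1}(m+1)f(m)&\text{for the undirected class,}\\[2mm]
f(2)+f(3)+\dots+f(\nu-1)&\text{for the acyclic class,}\\[1mm]
f(\mu_1)+f(\mu_2)+\dots+f(\mu_\nu)&\text{for the directed class,}
\end{cases}
\]
where $\mu_t=\max\{2,\lceil(t+1)/2\rceil\}$ is the sequence $2,2,2,3,3,4,4,\dots$

\begin{thm}\label{thm:rev}
Let $0\le\lambda\le1$. If $K_{n-2}(f)\le1$ and $K_n(f_0)\le\lambda$, then EDM earns at least $1-\lambda$ times IDM's revenue at every action profile available under a type profile in $\cG$.
\end{thm}

The proof needs four lemmas. Fix such a profile $a$, with graph $G$ and top bidder $h$. A \emph{claimant} is a buyer $i$ with $B_i>0$. For each claimant fix a \emph{witness}, that is, a profile $a^i$ attaining $B_i$. Let $G_i$ be its graph, $t_i$ its top bidder, $(x_i,M_i,y_i)$ its segment with $i\in M_i$, and $m_i=|M_i|$. From now on $\delta_i$ is the stake in the witness. The graph $G_i$ is a subgraph of $G$, and it contains every path of $G$ that starts at $s$ or $x_i$ and avoids $i$.

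The first lemma assigns each claimant to a gap that the seller really collects.

\begin{lemma}\label{lem:wit}
Let $i$ be a claimant and $x=x_i$.
\begin{enumerate}[(a)]
\item $M_i$ contains a buyer $z_i\in F(x,i)$ with $z_i\ne i$. In particular $m_i\ge2$.
\item $x$ is the entry of an active segment $(x,M,c)$ of $a$, whose gap is at least $\delta_i$.
\item Either $i$ is \emph{weak}: $i\in M$, $t_i=h$, and every $x$--$c$ path of $G_i$ contains $y_i$. Or $i$ is \emph{strong}: in $G$, $c$ dominates $i$ and $i$ dominates $h$; moreover $c\in M_i$ and $t_i$ is the top bidder of $N_{-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\delta_i>0$, some path from $s$ that avoids $i$ and $y_i$ ends outside $L(x,i)$. It uses an arc from $x$ to some $z_i\in F(x,i)$. Lemma~\ref{lem:basic}(b,c), applied to the witness, gives $z_i\in M_i$. This proves (a).

Buyer $i$ does not dominate $t_i$ in $G_i$, so $t_i$ is the top bidder of $N_{-i}$. Write $\ell^i$ for $\ell$ in the witness. In each of two cases we prove (c) and
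\begin{equation}\label{eq:wit}
W(\{i,y_i\})\le W(c),\qquad \ell^i(x,t_i)\le\ell(x,h)\le\ell(x,i).
\end{equation}
\begin{itemize}
\item \textbf{Buyer $i$ does not dominate $h$ in $G$.} Then $t_i=h$. An $s$--$h$ path of $G$ either lies in $G_i$ or contains $i$, so it contains $x$. Hence $x$ is the entry of a segment $(x,M,c)$ of $a$. The vertex $c$ is also a dominator of $h$ after $x$ in $G_i$, so $y_i$ dominates $c$ in $G_i$. This gives the assertion on $x$--$c$ paths and $N_{-\{i,y_i\}}\subseteq N_{-c}$. By Lemma~\ref{lem:basic}(a), a simple $x$--$y_i$ path of $G_i$ through $i$ extends to a simple $x$--$c$ path, so $i\in M$. Since $i$ reaches $h$ in $G_i$ without passing $x$, the set $F(x,h)$ is the same in both graphs. So is $L(x,h)$, which does not contain $i$. With Lemma~\ref{lem:basic}(c), this proves~\eqref{eq:wit}.

\item \textbf{Buyer $i$ dominates $h$ in $G$.} Since $x$ dominates $i$, it is the entry of a segment $(x,M,c)$ of $a$, and $c$ dominates $i$. Every $x$--$i$ path contains $c$, so $c\in M_i$. Thus $c$ does not dominate $t_i$ in $G_i$, and $t_i\in N_{-c}\subseteq N_{-i}$. Hence $t_i$ is the top bidder of $N_{-c}$, and $W(\{i,y_i\})\le W(i)=W(c)$. Lemma~\ref{lem:basic}(c,d) gives $\ell^i(x,t_i)\le\ell(x,i)=\ell(x,h)$.
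\end{itemize}
By~\eqref{eq:wit}, $\delta_i$ is at most the gap. If $x$ is a buyer, she does not keep the item in the witness, so by~\eqref{eq:wit} she does not keep it in $a$. For an earlier dominator $x'$, Lemma~\ref{lem:basic}(d) gives $\ell(x',h)=\ell(x',x)=\ell(x',i)$, and in the same way $\ell^i(x',t_i)=\ell(x',i)$. So $x'$ does not keep the item in $a$ either, and the segment is active.
\end{proof}

In the next three lemmas we fix an active segment $(x,M,c)$ of $a$ and consider only the claimants with $x_i=x$.

\begin{lemma}\label{lem:und}
Let $\cG$ be the undirected class. If $a$ is not undirected, there is at most one claimant. If $a$ is undirected, every claimant satisfies $M_i\cup\{y_i\}=M\cup\{c\}$.
\end{lemma}

\begin{proof}
We first note that no vertex $u\notin\{x,j\}$ dominated by $x$ can dominate a claimant $j$. Such a $u$ would precede $j$ on a simple $x$--$y_j$ path of $G_j$, so $u\in M_j$. We could then reach $y_j$ in $G_j$ without $u$ and walk back along this path to $j$.

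Suppose that a participant $u$ invites a buyer who does not list her. This arc is absent from every witness, so every claimant dominates $u$. Of two claimants one would dominate the other, which we have excluded.

Now let $a$ be undirected, and view $G$ as an undirected graph. We use two standard facts about blocks~\cite{diestel}. If no single vertex separates two vertices, the simple paths between them cover exactly the block containing both. Also, two blocks with two common vertices coincide. Thus $M\cup\{x,c\}$ is a block.

A buyer whom $i$ omits in her witness lists $i$, and so does not participate in it. The vertices missing from $G_i$ are therefore attached to the rest of $G$ only at $i$, and lie on no simple path between vertices of $G_i$. Hence $M_i\cup\{x,y_i\}$ is also a block of $G$. By the first paragraph the only possible strong claimant is $c$. So both blocks contain $x$ and $i$, and they coincide.
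\end{proof}

\begin{lemma}\label{lem:acy}
If $a$ is acyclic, then for each $k\ge2$ at most $k-1$ claimants have $m_i\le k$.
\end{lemma}

\begin{proof}
Let $S\neq\emptyset$ be the set of these claimants. In a topological order of $G$, let $j$ be its first member and $i$ its last. The buyer $z_j$ precedes $j$, so $z_j\notin S$. It suffices to show that each $u\in S\cup\{z_j\}$ other than $i$ belongs to $M_i$.

Since $u$ precedes $i$, it is reachable from $x$ in $G_i$. If $i$ is strong, then $u$ reaches $i$, and hence $y_i$, in $G_i$. If $i$ is weak, then $u$ reaches $h$ in $G_i$, because a $u$--$h$ path of $G$ that meets $i$ can be continued from there inside $G_i$. The resulting $x$--$h$ path through $u$ contains $y_i$, which comes after $u$ in the order. All paths in $G$ are simple, so $u\in M_i$ in both cases.
\end{proof}

With cycles, two claimants can each exclude the other from her group, and there need not be a last claimant who counts everybody. The key step below recovers such a claimant among those who lie off a fixed path.

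\begin{lemma}\label{lem:dir}
For any $a$ and each $k\ge2$, at most $2k-1$ claimants have $m_i\le k$.
\end{lemma}

\begin{proof}
Let $A$ and $D$ be the sets of weak and strong claimants with $m_i\le k$. Let $P$ be any simple $x$--$c$ path of $G$, and write $P[u,v]$ for its subpaths. For $i\in A\setminus P$ the path $P$ lies in $G_i$, so $y_i\in P$.

\medskip\noindent\textbf{Step 1: every nonempty $S\subseteq A\setminus P$ has a member $i$ with $S\subseteq M_i$.} In particular, $|A\setminus P|\le k$.

Suppose not, and choose $\sigma(i)\in S\setminus M_i$ for every $i\in S$. The map $\sigma$ has a cycle $Z$. Pick $j\in Z$ with $y_j$ earliest on $P$, and let $R$ be a simple $x$--$y_j$ path of $G_j$ through $j$. It contains no vertex of $P$ after $y_j$, since otherwise $G_j$ would have an $x$--$c$ path avoiding $y_j$. So for each $i\in Z$, the path $R$ followed by $P[y_j,y_i]$ is simple. If $i\notin R$, this path lies in $G_i$, and its vertices off $P$ belong to $M_i$. Hence, for $i\in Z$,
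\[
i\notin R\ \Longrightarrow\ \sigma(i)\notin R.
\]
Now $\sigma(j)\notin R$, because $\sigma(j)$ is neither in $M_j$ nor on $P$. Going around the cycle gives $j\notin R$, a contradiction.

\medskip\noindent\textbf{Step 2: if $P$ has an interior vertex, then $|A\setminus P|\le k-1$.}

Let $u$ be the first interior vertex, and assume that $S=A\setminus P$ is nonempty. Put $S_1=\{i\in S:y_i=u\}$ and $S_2=S\setminus S_1$. By Lemma~\ref{lem:wit}(c), every $x$--$c$ walk of $G$ avoiding $u$ contains all of $S_1$.

Suppose that $S_2\ne\emptyset$. By Step 1, some $j\in S_2$ has $S_2\subseteq M_j$. The path $P[x,y_j]$ shows that $u\in M_j$, so by Lemma~\ref{lem:basic}(a) some simple $x$--$y_j$ path of $G_j$ avoids $u$. Followed by $P[y_j,c]$, it gives a walk avoiding $u$. Since $S_1$ is disjoint from $P$, we get $S_1\subseteq M_j$. Thus $S\cup\{u\}\subseteq M_j$.

Suppose instead that $S=S_1$. As $u\in M$, there is a simple $x$--$c$ path $Q$ avoiding $u$. It contains $S$. Let $i$ and $j$ be the first and last members of $S$ on $Q$. Every $x$--$j$ path avoiding $u$ contains $S$, because it can be continued by $Q[j,c]$. In particular, $S\subseteq M_j$. Also $z_i\notin S$, since otherwise the arc $(x,z_i)$ followed by $Q[z_i,c]$ would avoid both $u$ and $i$. Take a simple $x$--$u$ path of $G_i$ through $z_i$. If it contains $j$, then $S\cup\{z_i\}\subseteq M_i$. If not, it lies in $G_j$, and $S\cup\{z_i\}\subseteq M_j$.

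In every case $|S|+1\le k$.

\medskip\noindent\textbf{Step 3: the case $D=\emptyset$.}

If $(x,c)$ is an arc, Step 1 gives $|A|\le k$. Otherwise Menger's theorem gives two internally disjoint $x$--$c$ paths. Each member of $A$ misses one of them, so Step 2 gives $|A|\le2k-2$.

\medskip\noindent\textbf{Step 4: the case $D\ne\emptyset$.}

Let $d$ be the last member of $D$ among the dominators of $h$. Every $x$--$d$ path contains $D\cup\{c\}$. Take a simple $x$--$y_d$ path of $G_d$ through $d$, and let $P$ be its part from $x$ to $c$. The interior of $P$ and the set $D$ are disjoint subsets of $M_d$, so $|A\cap P|+|D|\le k$. If $P$ has an interior vertex, Step 2 finishes the proof.

If $P$ is a single arc, Step 1 gives $|A|\le k$, and it remains to show that $|D|\le k-1$. This is clear if $c\notin D$, since $D\cup\{c\}\subseteq M_d$. So let $c\in D$ and $z=z_c$. As an out-neighbour of $x$ other than $c$, the buyer $z$ is not dominated by $c$, and $z\notin D$. If $d\in M_c$, then $D\cup\{z\}\subseteq M_c$ and we are done. Assume that $d\notin M_c$. By Lemma~\ref{lem:basic},
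\[
z\in F(x,c)=F(x,d)\subseteq M_d\cup\{y_d\},
\]
so we are also done unless $z=y_d$.

Suppose that $z=y_d$. The two witnesses have the same top bidder $t$, by Lemma~\ref{lem:wit}(c). Since $z\in M_c$, some simple $s$--$t$ path of $G_c$ avoids $z$. This path cannot lie in $G_d$, so it contains $d$. As $d$ comes after $x$ and $d\notin M_c$, it occurs at or after $y_c$. Hence both $y_c$ and $c$ dominate $d$ in $G_c$, and one of them dominates the other. Since $c\in M_c$, this contradicts Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Consider the claimants of an active segment $(x,M,c)$. Put $(\nu,\varphi)=(n,f_0)$ if $x=s$, and $(\nu,\varphi)=(n-2,f)$ otherwise. There are at most $\nu$ claimants, and each has $2\le m_i\le\nu-1$. For $x=s$ this is immediate. For $x\ne s$, some buyer in $L(x,h)$ outbids $x$, and neither she nor $x$ is a claimant of this segment. Likewise $M_i$ omits $x$, $y_i$ and a buyer who outbids $x$ in the witness.

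We claim that $\sum_i\varphi(m_i)\le K_\nu(\varphi)$. For the undirected class, Lemma~\ref{lem:und} leaves at most one claimant, or at most $|M|+1$ claimants with $m_i=|M|$. For the acyclic class, $a$ is acyclic, and the $t$-th smallest $m_i$ is at least $t+1$ by Lemma~\ref{lem:acy}. For the directed class it is at least $\mu_t$ by Lemma~\ref{lem:dir}. Since $\varphi$ is nonincreasing, the claim follows.

Let $\Delta_j$ be the gap of the $j$-th segment. By Lemma~\ref{lem:wit}(b), the bonuses total at most $\lambda\Delta_1+\sum_{j=2}^w\Delta_j$. The base payments sum to $W(c_1)+\sum_{j=2}^w\Delta_j$. Since $\Delta_1\le W(c_1)$, the revenue is at least $(1-\lambda)W(c_1)$.
\end{proof}

The conditions of Theorem~\ref{thm:rev} are also necessary, whatever the allocation rule.

\begin{thm}\label{thm:opt}
Let $n\ge5$ and $0\le\lambda\le1$. There is a mechanism, possibly randomized, that on $\cG$ is IR, IC and $(f_0,f)$-fair and earns at least $1-\lambda$ times IDM's revenue if and only if
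\[
K_{n-2}(f)\le1\qquad\text{and}\qquad K_n(f_0)\le\lambda.
\]
\end{thm}

\begin{proof}
Theorems~\ref{thm:ir}--\ref{thm:rev} give sufficiency. For necessity, fix $0<\varepsilon<1$. We place a network of $\nu$ buyers behind an entry $x$, in one of two ways.
\begin{enumerate}[(I)]
\item Take $\nu=n-2$ and $\varphi=f$. The seller knows only $x$ and one more buyer $b$, with $v_x=0$ and $v_b=\varepsilon$. Then $x$ does not keep the item.
\item Take $\nu=n$, $\varphi=f_0$ and $x=s$.
\end{enumerate}
Buyers named $h$, $g$ and $z$ have valuations $1+2\varepsilon$, $1+\varepsilon$ and $1$. The other buyers behind $x$ have valuation $0$. We list unilateral actions, each of which puts the acting buyer in the set $M$ of an active segment with entry $x$.

\begin{itemize}
\item \textbf{Undirected class.} Let $m$ attain the maximum in $K_\nu(\varphi)$. Take a clique on $x$ and $m+1$ buyers including $h,g,z$, and leave the rest isolated. Each of these buyers other than $h$ has $|M|=m$ by reporting truthfully. Buyer $h$ has $|M|=m$ by bidding $0$.

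\item \textbf{Acyclic class.} The buyers are $z,h,e_1,\dots,e_{\nu-2}$, and the arcs are
\[
x\to z,e_1;\qquad z\to e_1,h;\qquad e_j\to e_{j+1},h.
\]
Here and below, arcs to undefined buyers are omitted. If $e_j$ invites only $h$, then $M=\{z,e_1,\dots,e_j\}$. The sizes are $2,3,\dots,\nu-1$.

\item \textbf{Directed class.} Let $k=\lfloor(\nu-3)/2\rfloor$ and $k'=\nu-2-k$. The buyers are $g,z,e_1,\dots,e_k$ and $d_1,\dots,d_{k'}=h$, and the arcs are
\[
x\to g,z,d_1;\quad g\to z,d_1,e_1;\quad z\to g,d_1;\quad e_j\to e_{j+1},z;\quad d_j\to d_{j+1},g.
\]
The actions and the resulting segments $(x,M,y)$ are as follows.
\begin{center}
\begin{tabular}{lllll}
\toprule
buyer & action & $y$ & $M$ & $|M|$\\
\midrule
$g$ & invite only $d_1$ & $d_1$ & $\{g,z\}$ & $2$\\
$z$ & invite only $g$ & $d_1$ & $\{g,z\}$ & $2$\\
$e_j$ & invite only $z$ & $d_1$ & $\{g,z,e_1,\dots,e_j\}$ & $j+2$\\
$d_j$ & bid $0$, invite only $g$ & $g$ & $\{z,d_1,\dots,d_j\}$ & $j+1$\\
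\bottomrule
\end{tabular}
\end{center}
In the second row, an $x$--$d_1$ path through some $e_j$ would have to visit $g$ twice. In the last row the top bidder is $g$. As $k'\in\{k+1,k+2\}$, the sizes are exactly $\mu_1,\dots,\mu_\nu$.
\end{itemize}

For each listed buyer $i$, every out-neighbour of $x$ reaches $i$ without passing $x$, so $\ell(x,i)\le\varepsilon$. Also, $x$ has an out-neighbour outside $\{i,y\}$ who bids at least $1$. Hence $i$'s stake after her action is at least $1-\varepsilon$. The resulting profile is a type profile $\theta'\in\cG$ in which her valuation is at most her true one. By IC and fairness,
\[
u_i(\theta_i,\theta)\ge u_i(\theta_i,\theta')\ge u_i(\theta_i',\theta')\ge(1-\varepsilon)\varphi(|M|).
\]
With IR for the remaining buyers, the total utility at $\theta$ is at least $(1-\varepsilon)K_\nu(\varphi)$.

Total utility and revenue add up to at most $1+2\varepsilon$. In (I) the revenue is nonnegative. In (II) IDM earns at least $1$, so the revenue is at least $1-\lambda$. Letting $\varepsilon\to0$ gives the two conditions.
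\end{proof}

\begin{cor}\label{cor:alpha}
Let $f_0=0$ and $\lambda=0$. The largest $\alpha$ for which $f(m)=\alpha/(m+1)$ is feasible in Theorem~\ref{thm:opt} is given by~\eqref{eq:alpha}. A share function $f$ is feasible for all $n$ if and only if
\[
\sup_{m\ge2}(m+1)f(m)\le1,\qquad \sum_{m\ge2}f(m)\le1,\qquad f(2)+2\sum_{m\ge2}f(m)\le1
\]
for the undirected, acyclic and directed class, respectively.
\end{cor}

\begin{proof}
Evaluate $K_{n-2}$ at $f(m)=1/(m+1)$. The three values are $1$, $H_{n-2}-3/2$ and $H_{k+3}+H_{k'+2}-8/3$, where $k+3=\lfloor(n+1)/2\rfloor$ and $k'+2=\lceil(n+1)/2\rceil$. For the second statement, let $n\to\infty$.
\end{proof}

For example, $f(m)=6/(7m(m+1))$ is feasible on all directed networks, with no knowledge of their size. On undirected networks, Theorem~\ref{thm:opt} also shows that promising $\lambda/(m+1)$ in the first segment costs exactly a $\lambda$ fraction of IDM's revenue in the worst case. Finally, repairing FDM need not change what happens when everyone is truthful.

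\begin{cor}\label{cor:fdm}
Take the undirected class, $f_0=0$ and $f(m)=1/(m+1)$. At every undirected profile with distinct bids, EDM has the same allocation and payments as FDM.
\end{cor}

\begin{proof}
The allocations and base payments agree by Lemma~\ref{lem:basic}(b). Let $(x,M,c)$ be an active segment with $x\ne s$. By Lemma~\ref{lem:und}, its claimants lie in $M\cup\{c\}$. By the proof of that lemma, a witness of $i\in M$ has the same simple $s$--$h$ paths as $a$, and hence the same segment and stake. So $B_i=\rho_i(a)$, which is FDM's reward.

If the gap is zero, $c$ gets no reward in either mechanism. Otherwise the top bidder $t$ of $N_{-c}$ lies outside $L(x,h)$. Since $M\cup\{x,c\}$ is a block, exactly one $y\in M$ dominates $t$. By bidding $0$ and omitting the buyers she dominates, $c$ obtains an undirected profile with top bidder $t$ and active segment $(x,(M\cup\{c\})\setminus\{y\},y)$. By Lemmas~\ref{lem:wit}(c) and~\ref{lem:und}, every witness of $c$ has this segment. Thus $B_c=(W(\{c,y\})-\ell(x,h))/(|M|+1)$, which is FDM's reward for $c$.
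\end{proof}

\section{Conclusion}\label{sec:con}
We have determined which nonincreasing shares of the stakes a truthful diffusion auction can promise to the buyers on the paths to the winner. When ties are mutual, FDM's shares are the largest possible, and they can be implemented by changing its payments at inconsistent reports. When ties are one-way, the seller must pay at once for groups of many different sizes, because each buyer must receive what she could get by shrinking her own. This costs a harmonic factor, and cycles asymptotically double it.

Some questions remain. Our mechanism is not known to be efficient on general directed networks, and we do not know the best promise that can be kept there in polynomial time. One could also promise shares only to the members of minimal cut sets, which leads to a different counting problem. Finally, we have not considered false names, with which a buyer could enlarge a group and collect several of its shares.

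\end{document}
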